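# Predicate Abstraction for Hyperproperties Beyond ∀\*∃\*-Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal hyperproperties of infinite-state software can be verified by solving a finite game over a predicate abstraction. The game of Beutner and Finkbeiner does this for $\forall^*\exists^*$ formulas with a safety body, using witnesses that cannot look past the next observation point. We construct finite parity games that are sound for every formula of their logic OHyperLTL, with any quantifier prefix and any LTL body. The games use the same predicates and can be built whenever the first-order background theory is decidable. They prove everything the earlier game proves, and they also admit witnesses with unbounded lookahead.

We then prove a converse for synchronous formulas on deadlock-free systems. Call a first-order query *ordered* if it concerns the initial states or one lock-step transition and quantifies the system copies in the order of the prefix. The verifier wins our game if and only if the formula holds in every system, under every interpretation of the predicates, that gives the same answers to all ordered queries. If queries may use other schedulings, or other quantifier orders, the corresponding problem is not recursively enumerable.

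## 1 Introduction

Many requirements on software compare several executions. Refinement and generalized non-interference ask that all executions be matched by some execution, and so have the prefix $\forall^*\exists^*$. Other requirements need more. For example, "on some execution, one agent knows that another agent does not know a secret" has the prefix $\exists\forall\exists\exists$ [5]. The body of a formula may also demand that something eventually happens.

Beutner and Finkbeiner [3] showed how to verify a class of such properties on infinite-state systems. Given a system $\mathcal T$, an OHyperLTL formula $\varphi$, and a finite set $\mathcal P$ of relational predicates, they build a finite safety game. In it, the verifier chooses both a *reduction*, which interleaves the system copies, and the steps of the existential copies. Their main theorem [3, Thm. 3] says that a win for the verifier implies $\mathcal T\models\varphi$. It requires a $\forall^*\exists^*$ prefix, a safety body, and that every trace visits the existential observation points infinitely often.

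### 1.1 Verification Beyond ∀\*∃\*-Safety

Playing all quantifiers in one step-by-step game causes two problems. An existential copy cannot see the future of the traces quantified before it, so true properties are missed. It does see the past of the traces quantified after it, so the game becomes unsound for $\exists\forall$. For finite-state systems, prophecies and partial information solve these problems [4,5,22]. The complete constructions there depend on the finite state space. The later Horn-clause method for infinite-state systems [16] encodes the concrete game behind [3] and inherits its limits.

Our approach is to eliminate trace quantifiers inside the abstraction. We label each step of the outer copies with a finite description of how the inner copies can accompany it. Whether the inner quantifiers can be discharged then becomes an $\omega$-regular property of the sequence of labels.

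### 1.2 Contributions and Structure

After an example (Section 2) and preliminaries (Section 3), we define the labels (Section 4) and the game (Section 5). Section 6 determines its precision. Full proofs are in the appendix.

**Contributions.**

- We extend the soundness theorem of [3] to all of OHyperLTL, removing its three restrictions (Theorem 1).
- We show that our games subsume the game of [3], and that they are complete on finite-state systems when the predicates separate all tuples of states (Theorem 2). The gain is strict already for $\forall\exists$-safety.
- For synchronous formulas and deadlock-free systems, we prove a converse to soundness (Theorem 3). It implies that no sound method that inspects the system and the predicates only through ordered queries proves more.
- We show that no effective method has such a converse if the queries may use arbitrary schedulings or an arbitrary quantifier order (Theorem 4).

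## 2 Overview: Lookahead in an Abstraction

The following systems have a location in $\{\mathsf{out},\mathsf{loop}\}$ and an integer $x$. Both start at $\mathsf{out}$ with $x=0$. System Q2 also stores a sign $g$, initially $1$. The values $i\in\mathbb N$ and $s\in\{1,-1\}$ are chosen nondeterministically.

| Step | Q1 | Q2 |
|---|---|---|
| $\mathsf{out}\to\mathsf{loop}$ | $x\leftarrow 0$ | $x\leftarrow0;\ g\leftarrow s$ |
| $\mathsf{loop}\to\mathsf{loop}$ | $x\leftarrow x+i$ | $x\leftarrow x+g\cdot i$ |
| $\mathsf{loop}\to\mathsf{out}$ | $x\leftarrow s\cdot x$ | skip |

We want to prove the timing-sensitive refinement
$$\forall^{\mathrm{Q1}}\pi_1.\ \exists^{\mathrm{Q2}}\pi_2.\ \Box\big(pc_1=pc_2\land(pc_1=\mathsf{out}\to x_1=x_2)\big).$$

The verifier loses the game of [3] for *every* set of predicates. Since all steps are observed, a winning strategy would fix $g$ after seeing at most two states of $\pi_1$. But the traces beginning $(\mathsf{out},0)(\mathsf{loop},0)(\mathsf{loop},1)(\mathsf{out},\pm1)$ need different values of $g$. Longer loops defeat any bounded lookahead.

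Now take the predicates $pc_1=\mathsf{out}$, $pc_2=\mathsf{out}$, $g_2=1$, $x_2=x_1$, and $x_2=-x_1$. Label a step of Q1 by the abstract responses that Q2 has to it from each abstract state. The refuter supplies an infinite sequence of labels, and only then does the verifier resolve $\pi_2$.

She fixes a concrete step for each label. On entering the loop, she sets $g$ to the sign $s$ of the next exit step, or to $1$ if there is none. Inside the loop, she can copy the increment from every state with $g_2=s$ and $x_2=s\cdot x_1$. This condition is visible in the abstraction, and it gives $x_1=x_2$ at the exit. Five linear predicates thus prove the property, and no prophecy has to be supplied.

## 3 Preliminaries

**Systems.** A symbolic transition system (STS) $\mathcal T$ is given by first-order formulas $\mathit{init}$ and $\mathit{step}$ over a background theory. They define states $S$, initial states $I$, and a relation $\to$. We assume $I\ne\emptyset$. The system is *total* (deadlock-free) if every state has a successor. A *trace* is an infinite path from $I$. We use one system for all quantifiers; allowing several only changes the notation.

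**OHyperLTL.** We fix a formula
$$\varphi=Q_1\pi_1:\xi_1\ldots Q_k\pi_k:\xi_k.\ \psi .$$
Here $k\geq1$, $Q_i\in\{\forall,\exists\}$, each $\xi_i$ is a formula over one state, and $\psi$ is an LTL formula whose atoms speak about $k$-tuples of states. The *observations* of copy $i$ are the positions of its trace at which $\xi_i$ holds. A trace is *$\xi_i$-valid* if it has infinitely many of them. Quantifier $Q_i$ ranges over the $\xi_i$-valid traces. The body is evaluated on the sequence whose $r$th element is the tuple of $r$th observations. We call $\varphi$ *synchronous* if every $\xi_i$ is $\top$.

**Predicate Abstraction.** Let $\mathcal P$ be a finite set of predicates on $S^k$. The map $\alpha:S^k\to\mathbb B^{\mathcal P}$ gives the *abstract state* of a tuple. As in [3], the formulas $\xi_i$ on copy $i$ must be Boolean combinations of predicates. So must the atoms of $\psi$, or the edge formulas of an automaton for $\psi$. This yields an $\omega$-regular language $\Psi$ such that a sequence of tuples satisfies $\psi$ iff its image under $\alpha$ is in $\Psi$.

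**Games and Automata.** We use two standard facts.

- **(F1)** In a parity game with finitely many priorities, on a finite or infinite arena, one player has a positional winning strategy [23].
- **(F2)** An alternating parity automaton on infinite words, whose head may stay or advance, can be translated into a nondeterministic Büchi automaton of exponential size [21]. Büchi automata and monadic second-order (MSO) formulas can be translated into deterministic parity automata [20].

## 4 Abstraction Along the Prefix

**Segments.** A *segmentation* splits $\{1,\dots,k\}$ into consecutive nonempty intervals $D_1,\dots,D_m$, each with quantifier pattern $\forall^*\exists^*$. The *block segmentation* consists of the maximal intervals of equal quantifiers. Let $U_j$ be the set of universal indices in $D_j$, and put $K_j=D_1\cup\dots\cup D_j$. Let $\varphi_j$ be $\varphi$ without the quantifiers of $K_j$, so that $\varphi_0=\varphi$ and $\varphi_m=\psi$.

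**Moves.** A *$j$-tuple* is an element of $S^{K_j}$. A *$j$-move* is a triple $(x,M,x')$ with $M\subseteq K_j$, where $x_i\to x_i'$ for $i\in M$ and $x_i'=x_i$ otherwise. We also have *start moves* $(*,K_j,x')$ with $x'\in I^{K_j}$. We treat $*$ as a tuple of dummy states whose successors are the initial states. A move is *lock-step* if $M=K_j$.

A *$j$-run* is a sequence of moves $(z_n,M_n,z_{n+1})_{n\ge0}$ with $z_0=*$. There is exactly one $0$-run.

**Colors.** The *color* of a tuple is defined by
$$c_m=\alpha,\qquad c_{j-1}(x)=\{c_j(x,y)\mid y\in S^{D_j}\},\qquad c_j(*)=* .$$

**Schedulings.** A *scheduling* for segment $j$ is a pair $(d,N)$. The bit $d$ says whether the outer copies take their next move, and $N\subseteq D_j$ says which copies of the segment step. There are two modes. In *free mode*, all schedulings are admissible, except that only $(1,D_j)$ is admissible at $*$. In *lock-step mode*, only $(1,D_j)$ is ever admissible.

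Let $\mu=(x,M,x')$ be a $(j-1)$-move and $y\in S^{D_j}$, with $y=*$ if $x=*$. The *extensions* of $\mu$ from $y$ under $(d,N)$ are the $j$-moves of the form
$$\big((x,y),\,M\cup N,\,(x',y')\big)\ \text{ if } d=1,\qquad \big((x,y),\,N,\,(x,y')\big)\ \text{ if } d=0 .$$

**Labels.** We define labels by descending induction, starting with
$$\ell_m(x,M,x')=(c_m(x),M,c_m(x')).$$
Consider $\mu,y,d,N$ as above. For each successor $u'$ of the $U_j$-part of $y$ under $N$, let $B(u')$ be the set of labels of the extensions in which the $U_j$-part of $y'$ is $u'$. Let $\mathcal B(\mu,y,d,N)$ be the set of all these $B(u')$. Then
$$\ell_{j-1}(\mu)=\Big(c_{j-1}(x),\ M,\ c_{j-1}(x'),\ \big\{(c_j(x,y),d,N,\mathcal B(\mu,y,d,N))\big\}\Big),$$
where the last set ranges over all $y$ and all admissible $(d,N)$. We call its elements the *entries* of the label. The two colors are the label's *source* and *target*.

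Let $\Lambda_j$ be the finite set of all objects of the shape of a level-$j$ label, whether or not they occur in $\mathcal T$. The *word* of a run is the sequence of labels of its moves.

**Observations in Words.** A color *satisfies* $\xi_i$ if it is not $*$ and all abstract states nested in it satisfy $\xi_i$ on copy $i$. For $i\in K_j$, the color $c_j(x)$ satisfies $\xi_i$ iff $x_i$ does.

Consider a word over $\Lambda_j$ with sources $a_n$ and scheduled sets $M_n$. Copy $i$ *leaves an observation* at $n$ if $i\in M_n$ and $a_n$ satisfies $\xi_i$.

- The word is *fair* if every copy in $K_j$ leaves an observation infinitely often.
- A copy *diverges* if it is scheduled infinitely often but leaves only finitely many observations.
- Positions $1\le n_0<n_1<\cdots$ are *checkpoints* if, for all $i\in K_j$ and all $r$, the color $a_{n_r}$ satisfies $\xi_i$, and copy $i$ leaves no observation before $n_0$ and exactly one in $[n_r,n_{r+1})$.

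Words with checkpoints are fair. A run with a fair word determines a valid trace for each of its copies. At checkpoint $n_r$ of a run, every copy is at its $r$th observation.

## 5 Verification Beyond ∀\*∃\*-Safety

### 5.1 Quantifier Elimination as a Game

The user may supply a set $J$ of indices $i$ for which every trace of $\mathcal T$ is known to be $\xi_i$-valid. The choice $J=\emptyset$ is always allowed.

**Game Construction.** We define languages $L_j\subseteq\Lambda_j^\omega$ by descending induction. A word is in $L_m$ if it has checkpoints with $a_{n_0}a_{n_1}\cdots\in\Psi$. Let $W_j$ consist of $L_j$ and all words in which a copy from $U_j\cup(J\cap D_j)$ diverges.

For $w=w_0w_1\cdots\in\Lambda_{j-1}^\omega$, the game $\mathcal H_j(w)$ starts at $(0,*)$. A round from $(n,a)$ has three steps.

1. The verifier picks a scheduling $(d,N)$ that is admissible at $a$.
2. The refuter picks an entry $(a,d,N,\mathcal B)$ of $w_n$ and a set $B\in\mathcal B$.
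3. The verifier picks $\lambda\in B$. Play continues from $(n+d,a')$, where $a'$ is the target of $\lambda$.

A player who cannot move loses. The *outcome* of an infinite play is the sequence of chosen labels, and the verifier wins if it is in $W_j$. We set
$$L_{j-1}=\{w\mid w\text{ is fair and the verifier wins }\mathcal H_j(w)\}.$$
Finally, $\mathcal G$ is the game $\mathcal H_1(w)$ for the word $w$ of the $0$-run.

**Correctness.**

**Theorem 1.** *Let $\varphi$ be any OHyperLTL formula, with any segmentation and either mode. If the verifier wins $\mathcal G$, then $\mathcal T\models\varphi$.*

*Proof sketch.* By descending induction, a $j$-run whose word is in $L_j$ has traces that satisfy $\varphi_j$. We resolve the refuter's choices using concrete states and the given universal traces. Each label chosen by the verifier then supplies a concrete existential step. ∎

**Theorem 2.** *Use free mode.*

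*(a) Suppose that $\mathcal T,\varphi,\mathcal P$ meet the assumptions of [3, Thm. 3] and that the verifier wins the game defined there. Then she wins $\mathcal G$ with a single segment and with $J$ the set of existential indices.*

*(b) Suppose that $\alpha$ is injective, so that $\mathcal T$ is finite-state. With the block segmentation, the verifier wins $\mathcal G$ iff $\mathcal T\models\varphi$.*

*Proof sketch.* For (a), a valid restriction in the sense of [3] contains a target from every set $B$ the refuter can pick. For (b), plays are concrete runs, and the verifier moves the copies in turn to their next observations. ∎

There are finitely many segmentations, so all can be tried. By (a) and Section 2, this proves strictly more than the game of [3].

### 5.2 Constructing and Solving $\mathcal G$

**Lemma 1.** *The languages $L_j$ and $W_j$ are effectively $\omega$-regular and, for fixed $J$, do not depend on $\mathcal T$. If the first-order background theory is decidable, then $\mathcal G$ can be constructed as a finite parity game.*

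We write $\mathcal A_j$ for a deterministic parity automaton for $W_j$. Positional strategies in $\mathcal H_j(w)$ refer to the product with $\mathcal A_j$.

No elementary time bound holds for all prefixes, since Theorem 2(b) covers finite-state HyperLTL model checking, which is TOWER-complete (see [19]). For synchronous $\forall^*\exists^*$ formulas in lock-step mode, the cost is doubly exponential in $|\mathcal P|$, as is the explicit game construction of [3].

**Proposition 1.** *Let $\varphi$ be synchronous with prefix $\forall^+\exists^+$, and let $\Psi$ be given by a deterministic parity automaton with $s$ states. With the block segmentation in lock-step mode, the winner of $\mathcal G$ can be found in time $2^{\mathrm{poly}(2^{|\mathcal P|}s)}$, counting each query to the theory as one step.*

## 6 Precision of the Abstraction

In this section, $\varphi$ is synchronous, $\mathcal T$ is total, and we use the block segmentation.

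### 6.1 A Converse to Soundness

**Ordered Queries.** Let $Y_j$ be the state variables of block $j$. The formula $\mathit{init}_j$ says that all copies of the block are initial, and $\mathit{step}_j$ says that all of them step from $Y_j$ to $Y_j'$. We define three classes of formulas at each level, all closed under Boolean operations. At level $m$ they are generated by the predicates, and for step formulas also by the primed predicates. At level $j-1$ they are generated as follows.

- *State formulas:* $\exists Y_j.\,\gamma$, where $\gamma$ is a level-$j$ state formula.
- *Start formulas:* level-$(j-1)$ state formulas, and $\exists Y_j.\,(\mathit{init}_j\land\theta)$, where $\theta$ is a level-$j$ start formula.
- *Step formulas:* level-$(j-1)$ state formulas, their primed versions, and $\exists Y_j.\,\beta$. Here $\beta$ is a Boolean combination of level-$j$ state formulas and formulas $\exists Y_j'.\,(\mathit{step}_j\land\theta)$ with $\theta$ a level-$j$ step formula.

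An *ordered query* is a start or step formula of level $0$. For example, the validity test of [3] for a restriction $A$, with all copies scheduled, is equivalent to the ordered query
$$\forall Y_1\forall Y_1'.\ \mathit{step}_1\to\forall Y_2.\ \Big([\![\hat s]\!]\to\exists Y_2'.\ \mathit{step}_2\land\bigvee_{\hat s'\in A}[\![\hat s']\!]'\Big),$$
where $[\![\hat s]\!]$ is the formula describing the abstract state $\hat s$.

A *structure* is a transition system together with an interpretation of each predicate as an arbitrary $k$-ary relation on its states. We evaluate $\varphi$ on a structure by reading its body as $\Psi$. Predicates are thus black boxes. In particular, we do not record that a predicate happens to mention only some of the copies.

**Theorem 3.** *Let $\mathcal T$ be total and let $\varphi$ be synchronous, with any prefix and any LTL body. For the block segmentation, the following are equivalent.*

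1. *The verifier wins $\mathcal G$ in lock-step mode.*
2. *Every structure that agrees with $\mathcal T$ on all ordered queries satisfies $\varphi$.*
3. *Every such structure that is countable, total, finitely branching, and has a decidable first-order theory satisfies $\varphi$.*

*If these conditions hold, the verifier also wins in free mode.*

*Proof sketch.* Lock-step labels are definable by ordered formulas, so (1) implies (2) by Theorem 1. If the verifier loses, we build a countermodel whose states are finite words. Each universal block writes into its states a strategy that defeats the following existential block. The predicates are interpreted so that every trace of that block is a play against this strategy. Unreachable states supply all other one-step behavior of $\mathcal T$, so that no query changes its answer. ∎

Consider any procedure that is sound for systems over decidable theories and inspects $\mathcal T$ and $\mathcal P$ only through ordered queries. If it accepts $\mathcal T$, it accepts every structure in (3). By Theorem 3, the verifier then wins $\mathcal G$.

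### 6.2 Limits of the Converse

There are two natural ways to enlarge the class of queries. For a prefix with one block, a *scheduled query* may replace each occurrence of $\mathit{step}_1$ by a step in which only a chosen set of copies moves. The $k$-safety game of [3] uses such queries. An *unordered query* is any first-order sentence in the state variables $x_1,\dots,x_k,x_1',\dots,x_k'$ built from the atoms $\mathit{init}(x_i)$, $\mathit{step}(x_i,x_i')$, $p(x_1,\dots,x_k)$, and $p(x_1',\dots,x_k')$ for $p\in\mathcal P$.

**Theorem 4.** *Consider the set of triples $(\mathcal T,\mathcal P,\varphi)$, with $\mathcal T$ finite and total and $\varphi$ synchronous, such that every structure agreeing with $\mathcal T$ on all queries satisfies $\varphi$. This set is not recursively enumerable*

*(a) for scheduled queries, even when $\varphi$ has the form $\forall\pi_1.\forall\pi_2.\,\Box\neg p$;*

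*(b) for unordered queries.*

*Proof sketch.* Scheduled queries impose tiling constraints on the grid spanned by two traces. Unordered queries can force all copies to see the same set of traces, which lets us encode HyperLTL satisfiability. ∎

Hence no effectively solvable game satisfies the equivalence of (1) and (2) for either larger class.

## 7 Related Work

**Infinite-State Verification.** The closest work is [3]. We take from it the logic, the joint choice of reduction and witness, and the use of a fixed relational abstraction. Itzhaky et al. [16] encode the underlying concrete game as Horn clauses, completely with respect to that game under bounded branching. Correnson and Finkbeiner [9] give interactive coinductive proofs of $\forall^*\exists^*$-safety. Finkbeiner et al. [13] apply automata-based software model checking to hyperproperties with at most one alternation. Deductive approaches include [2,10,18].

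**Games and Prophecies.** The game reading of existential trace quantifiers is due to Coenen et al. [8]. For finite-state systems, it has been completed with prophecies [4], extended to arbitrary prefixes [5,22], and adapted to asynchronous HyperLTL [6]. Eliminating quantifiers from the inside out is the idea behind finite-state HyperLTL model checking [14]. Decidability of OHyperLTL on finite systems was already shown in [3]. Theorem 2(b) only shows that our construction loses nothing there.

**Abstraction and Precision.** Our sets $B$ play the role of hyper-must transitions [1]. Colors and labels are variants of the types described by Hintikka formulas [11]. Asking whether all concretizations of an abstraction satisfy a formula is the generalized model checking of Bruns and Godefroid [7]. Theorems 3 and 4 answer that question for relational abstractions of hyperproperties.

## 8 Conclusion

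A fixed predicate abstraction supports sound verification of all of OHyperLTL, with reductions and unbounded lookahead. For synchronous formulas on total systems, the lock-step game proves exactly what follows from ordered queries. This is completeness relative to the abstraction: a true property can still be missed if the predicates are too weak or a termination argument is needed. We have not implemented the games. Finding predicates automatically, perhaps guided by the countermodels of Theorem 3, is left for future work.

## A Proofs for Section 5

### Proof of Theorem 1

We show by descending induction on $j$ that if the word of a $j$-run is in $L_j$, then it is fair and the traces of the run satisfy $\varphi_j$. The case $j=0$ is the theorem.

For $j=m$, the tuples at the checkpoints are the successive tuples of observations. Their abstractions form a word in $\Psi$, so $\psi$ holds.

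Now let $\rho=\mu_0\mu_1\cdots$ be a $(j-1)$-run with word $w\in L_{j-1}$. It is fair by definition. Fix a winning strategy in $\mathcal H_j(w)$ and arbitrary valid traces for the copies in $U_j$. We build a play and a $j$-run $\rho'$ together, maintaining this invariant: at position $(n,a)$, the run $\rho'$ has reached a tuple $(x,y)$ such that $\mu_n$ starts at $x$ and $c_j(x,y)=a$. The invariant holds initially at $*$.

Let the strategy choose $(d,N)$. Obtain $u'$ by advancing the copies in $U_j\cap N$ along their given traces. The refuter picks the entry of $w_n=\ell_{j-1}(\mu_n)$ contributed by $y$, and the set $B(u')$. The strategy is winning, so it answers with some $\lambda\in B(u')$. By definition, $\lambda$ labels an extension of $\mu_n$ from $y$ under $(d,N)$ with universal part $u'$. We append this extension to $\rho'$, which preserves the invariant.

The play is infinite, so the word of $\rho'$ is in $W_j$. A copy in $U_j$ that is scheduled infinitely often traverses its given valid trace. A copy in $J\cap D_j$ that is scheduled infinitely often traverses a trace of $\mathcal T$, which is valid by the choice of $J$. Neither diverges, so the word is in $L_j$.

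By induction, this word is fair and the traces of $\rho'$ satisfy $\varphi_j$. Fairness implies that its outer traces are those of $\rho$, that its $U_j$-traces are the given ones, and that its remaining traces are valid. These remaining traces witness the existential quantifiers of $D_j$. Hence the traces of $\rho$ satisfy $\varphi_{j-1}$. ∎

### Proof of Theorem 2

**(a)** We recall the game of [3]. A position consists of an abstract state $\hat s$, a state of a deterministic safety automaton for $\psi$, and a bit $b_i$ for each copy. Initially all bits are set, and $\hat s$ is the abstraction of any initial tuple.

If all bits are set and all copies are at observations, the automaton reads $\hat s$ and the bits are cleared. Otherwise the verifier picks a nonempty set $M$ containing no copy that is at an observation with its bit set. She also picks a *valid restriction* $A$. This means that for every tuple with abstraction $\hat s$ and every step of the universal copies in $M$, some step of the existential copies in $M$ leads into $A$. The refuter picks the next abstract state from $A$, and the bits of $M$ are set. The verifier wins if the automaton never reaches a bad state.

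In $\mathcal G$, the verifier answers the first round with any label, which is possible since $I\neq\emptyset$. She then simulates her winning strategy from the target of that label. When it chooses $(M,A)$, she plays $(1,M)$. By validity, every set $B$ available to the refuter contains a label with target in $A$. She picks one and uses its target as the refuter's reply in the simulation. She is therefore never stuck.

Consider an infinite play. If the bits are cleared infinitely often, the clearing positions are checkpoints. Indeed, no copy leaves an observation before the first clearing. Between two clearings, every copy moves, its first move leaves an observation, and its later moves do not. The automaton accepts the abstract states at these positions, and each of them abstracts some tuple. They thus form a word in $\Psi$, and the outcome is in $L_1$.

If the bits are cleared only finitely often, some copy is scheduled infinitely often after the last clearing, and it leaves at most one more observation. It diverges. Every copy is in $U_1\cup J$, so the outcome is in $W_1$.

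**(b)** One direction is Theorem 1. For the other, we show by descending induction that if the word of a $j$-run has checkpoints and its traces satisfy $\varphi_j$, then the word is in $L_j$. This suffices, because the word of the $0$-run trivially has checkpoints. The case $j=m$ is immediate.

Let $\rho$ be such a $(j-1)$-run, with word $w$ and checkpoints $n_r$. Since $\alpha$ is injective, so is $c_j$. Hence every play of $\mathcal H_j(w)$ describes a unique sequence of consecutive $j$-moves whose outer part follows $\rho$.

After the start move, the verifier plays in phases $r=0,1,\dots$. In phase $r$, she schedules $(1,\emptyset)$ until position $n_r$ of $w$ is reached. Then, for each $i\in D_j$ in turn, she schedules $(0,\{i\})$ until copy $i$ is at its $r$th observation. If all phases end, their endpoints are checkpoints of the outcome.

If block $j$ is existential, she picks labels according to fixed valid witness traces. All phases end, and the outcome is in $L_j$ by induction.

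If block $j$ is universal, every set $B$ is a singleton, so she is never stuck. She wins if the refuter gets stuck. She also wins if a phase is infinite, since then a universal copy diverges. Otherwise the new traces are valid, so $\varphi_j$ holds and the outcome is in $L_j$ by induction.

As $w$ is fair, $w\in L_{j-1}$. ∎

### Proof of Lemma 1

Fairness, divergence, and $L_m$ are MSO-definable. Given $\mathcal A_j$, the game $\mathcal H_j(w)$ is the acceptance game on $w$ of an alternating parity automaton. Its states are pairs of a color and a state of $\mathcal A_j$, and its head advances by $d$. By (F2) and descending induction, all $L_j$ and $W_j$ are effectively $\omega$-regular. Their definitions do not mention $\mathcal T$.

Let $F$ be a function with finitely many possible values, and suppose that each equation $F(y)=z$ is first-order. Then the equation $\{F(y)\mid y\}=Z$ is expressed by
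$$\bigwedge_{z\in Z}\exists y.\,F(y)=z\ \land\ \forall y.\bigvee_{z\in Z}F(y)=z. \tag{1}$$
The same holds when $y$ is restricted by a first-order condition. By descending induction, "this tuple has color $a$" and "this move has label $\lambda$" are therefore first-order.

We can thus compute the word of the $0$-run, which has the form $t_0t_1^\omega$. Identifying all positions $n\ge1$ and taking the product with $\mathcal A_1$ gives a finite parity game. ∎

### Proof of Proposition 1

The verifier has no choices in $\mathcal H_1$. So she loses $\mathcal G$ iff the refuter wins $\mathcal H_2(w)$ for some sequence $w$ of labels of lock-step $1$-moves that starts at $*$ and has matching consecutive colors. An outcome of $\mathcal H_2(w)$ is in $W_2$ iff its targets form a word in $\Psi$. We may therefore use the given automaton in place of $\mathcal A_2$.

By (F1), it suffices to consider positional refuter strategies. At position $n$, such a strategy gives a map $\theta_n$ that sends a color $a$ and an automaton state $q$ to the set of targets of the chosen $B$.

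Call a triple $(c,\theta,c')$ *realized* if some lock-step $1$-move from color $c$ to color $c'$ offers a set $B$ at $a$ with target set $\theta(a,q)$, for every $q$ and every $a\in c$. If $c=*$, we take $a=*$. There are $2^{\mathrm{poly}(2^{|\mathcal P|}s)}$ triples, and one query decides whether a triple is realized.

The verifier loses iff there is a chain of realized triples from $*$ along which all sequences $a_0=*$, $a_{n+1}\in\theta_n(a_n,q_n)$ are rejected. Here $q_n$ is the automaton state after $a_1\cdots a_n$. The rejection condition is recognized by a universal parity automaton with $(2^{|\mathcal P|}+1)s$ states. We apply (F2), take the product with the graph of realized triples, and test for emptiness. This stays within the stated bound. ∎

## B Proofs for Section 6

### Proof of Theorem 3

For the block segmentation in lock-step mode, the formulas obtained from equation (1) are state, start, and step formulas of the corresponding levels. A structure that agrees with $\mathcal T$ on ordered queries thus has the same word for its $0$-run. By Lemma 1, it has the same game. The proof of Theorem 1 applies to any structure, so condition 1 implies condition 2. Condition 2 trivially implies condition 3.

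Now suppose that the verifier loses $\mathcal G$, in either mode. We construct a structure $\hat{\mathcal T}$ that refutes condition 3. This proves both the remaining implication and the last sentence of the theorem. All moves and runs considered below are lock-step.

**Options.** Let $t$ label a $(j-1)$-move $\mu$ of $\mathcal T$. For each entry $(a,1,D_j,\mathcal B)$ of $t$, call $\bigcup\mathcal B$ an *option* of $t$ at $a$. An option is thus the set of labels of all lock-step extensions of $\mu$ from one $y$. Write $\mathrm{Opt}(t,a)$ for the set of options at $a$. The definitions and totality give two facts.

- **(O1)** $\mathrm{Opt}(t,a)$ is nonempty iff $a$ belongs to the source of $t$, or both are $*$. In the latter case there is exactly one option. Each option is a nonempty set of labels of $j$-moves of $\mathcal T$. These labels have source $a$, and their targets belong to the target of $t$.
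- **(O2)** Suppose that the verifier schedules $(1,D_j)$ at color $a$ and letter $t$. If block $j$ is existential, the sets available to the refuter are the options at $a$. If it is universal, they are the singletons $\{\lambda\}$ with $\lambda$ in such an option.

**The System.** Fix an order on every finite set of colors, labels, or options, and let $\nu$ bound the sizes of these sets. For a nonempty such set $Z$, write $Z[r]$ for its element number $r\bmod|Z|$.

Let $\Sigma$ be the finite alphabet of letters $\sigma=(\iota,f,g,h,\kappa)$. Here $\iota\in\{0,1\}$ and $f,g,h\in\{0,\dots,\nu-1\}$. The component $\kappa$ maps pairs $(q,a)$, consisting of a state of some $\mathcal A_j$ and a color, to $\{0,\dots,\nu-1\}$. By (O2), it can record the replies to the lock-step scheduling that a positional refuter strategy for an existential block makes at one position.

The states of $\hat{\mathcal T}$ are the words in $\Sigma^+$. The initial states are the single letters with $\iota=1$, and a step appends any letter. This system is countable, total, and finitely branching.

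The predicates will depend only on the first copy of each block. The other copies then affect neither ordered queries nor $\varphi$, so we omit them and write a $j$-tuple as $j$ words. For $j\ge1$, a $j$-tuple has at most one incoming move. It comes from $*$ if all words are initial. It comes from the words without their last letters if all have length at least two.

If block 1 is existential, fix a positional winning strategy for the refuter in the finite parity game $\mathcal G$. Let $\kappa^*$ record its replies at positions $n\ge1$.

**The Predicates.** We assign colors $\hat c_j$ and labels $\hat\ell_j$ by induction on $j$ and then on the length of the last word. At level $0$ we use those of $\mathcal T$.

If $(x,y)$ has an incoming move, $\hat c_j(x,y)$ is the target of the label of that move. Otherwise $\hat c_j(x,y)=\hat c_{j-1}(x)[f]$, with $f$ taken from the last letter of $y$.

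Consider a move from $(x,y)$ to $(x',y\sigma)$, where $y$ is read as the empty word for a start move. Let $t$ be the label assigned to the outer move from $x$ to $x'$, and let $a$ be the color assigned to the source. Set $C=\mathrm{Opt}(t,a)[r]$ and assign the label $C[g(\sigma)]$. The index $r$ is given by the first case that applies.

1. For a start move, $r=0$.
2. If block $j$ is existential and $(x,y)$ lies on a $j$-run, then $r=\kappa(q,a)$. Here $q$ is the state of $\mathcal A_j$ after the labels on the unique path from $*$ to $(x,y)$. The map $\kappa$ comes from the last letter of the last word of $x'$, or is $\kappa^*$ if $j=1$.
3. Otherwise $r$ is the component $h$ of the last letter of $y$.

By (O1) and induction, $\hat c_j(x,y)\in\hat c_{j-1}(x)$. Likewise, every assigned label is the label of a move of $\mathcal T$, and its source and target are the colors assigned to the endpoints. So the definition never indexes an empty set. We interpret the predicates so that the abstract state of an $m$-tuple is its color $\hat c_m$.

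**Agreement on Queries.** We claim that the following hold.

- **(A1)** For every $(j-1)$-tuple $x$, we have $\{\hat c_j(x,y)\mid y\in\Sigma^+\}=\hat c_{j-1}(x)$.
- **(A2)** Let a $(j-1)$-move starting at $x$ have the assigned label $t$. For each $y$, let $C_y$ be the set of labels assigned to its extensions from $y$. Then the pairs $(\hat c_j(x,y),C_y)$ are exactly the pairs $(a,C)$ with $C\in\mathrm{Opt}(t,a)$.

The index $r$ does not depend on the appended letter $\sigma$, and $g(\sigma)$ takes all values, also among initial letters. So $C_y$ is the whole selected option. This gives the inclusions from left to right, and it gives (A2) for start moves.

For the reverse inclusions, let $y$ be a single letter with $\iota=0$. Then $(x,y)$ has no incoming move and lies on no run. Its color is selected by $f$ and its option by $h$, so all colors and all pairs occur.

Properties (A1) and (A2) also hold in $\mathcal T$, with its actual colors and labels. In both structures, the truth of a state formula is therefore determined by the color, and that of a start or step formula by the label, through the same descending recursion:

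- $\exists Y_j.\,\gamma$ holds iff some element of the color satisfies $\gamma$.
- $\exists Y_j.\,(\mathit{init}_j\land\theta)$ holds iff some label in the unique option satisfies $\theta$.
- $\exists Y_j.\,\beta$ holds iff $\beta$ holds for some $a$ and some $C\in\mathrm{Opt}(t,a)$. Here state formulas are evaluated at $a$, and $\exists Y_j'.\,(\mathit{step}_j\land\theta)$ means that some label in $C$ satisfies $\theta$.

The two structures have the same level-$0$ labels, so they agree on all ordered queries.

**Decidability of the Theory.** Pad $m$ words on the left to equal length and read them synchronously. A finite automaton can store the most recent letters. For each $j$ such that the first $j$ prefixes are nonempty, it can also store their color, whether they lie on a run, and if so the state of $\mathcal A_j$. The definitions above update this information from the next letters.

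The predicates are hence recognized by synchronous automata, and so are the initial states and the step relation. Reversing all words gives an automatic presentation of $\hat{\mathcal T}$. Automatic structures have decidable first-order theories [17].

**Violation of $\varphi$.** Write $\hat w(\rho)$ for the sequence of labels assigned to a $j$-run $\rho$ of $\hat{\mathcal T}$. Since $\varphi$ is synchronous, this word is fair. Call $\rho$ *refuting* if both of the following hold.

- $\hat w(\rho)\notin L_j$.
- If $j<m$ and block $j+1$ is existential, then the maps $\kappa$ that case 2 takes from $\rho$ record the replies of a positional winning refuter strategy in $\mathcal H_{j+1}(\hat w(\rho))$.

The $0$-run is refuting, by assumption and the choice of $\kappa^*$. It remains to show, by descending induction, that the traces of a refuting $j$-run violate $\varphi_j$.

*Case $j=m$.* The positions $1,2,\dots$ are checkpoints, and the colors there are the abstract states of the tuples of $\rho$. Since $\hat w(\rho)\notin L_m$, they do not form a word in $\Psi$.

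*Case $j<m$ and block $j+1$ existential.* Extend $\rho$ by any trace to a $(j+1)$-run $\rho'$. By cases 1 and 2, $\hat w(\rho')$ is the outcome of a play in which the verifier always schedules $(1,D_{j+1})$ and the refuter follows the recorded strategy. Hence $\hat w(\rho')\notin L_{j+1}$. The next block, if there is one, is universal, so $\rho'$ is refuting. By induction, every choice of trace violates $\varphi_{j+1}$, and so $\varphi_j$ fails.

*Case $j<m$ and block $j+1$ universal.* Write $\hat w(\rho)=t_0t_1\cdots$. This word is fair and not in $L_j$, so by (F1) the refuter wins $\mathcal H_{j+1}(\hat w(\rho))$. Let the verifier always schedule $(1,D_{j+1})$ against a winning strategy. By (O1) and (O2), the play is infinite. Its outcome $v=\lambda_0\lambda_1\cdots$ is not in $L_{j+1}$, and there are options $C_n\in\mathrm{Opt}(t_n,a_n)$ with $\lambda_n\in C_n$, where $a_n$ is the color in round $n$.

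Choose letters $\sigma_n$ with $\iota(\sigma_n)=1$ such that
$$C_n[g(\sigma_n)]=\lambda_n,\qquad \mathrm{Opt}(t_{n+1},a_{n+1})[h(\sigma_n)]=C_{n+1}.$$
By cases 1 and 3, the trace $\sigma_0,\ \sigma_0\sigma_1,\ \dots$ extends $\rho$ to a run $\rho'$ with $\hat w(\rho')=v$. This holds whatever the components $\kappa(\sigma_n)$ are.

If $j+1<m$, then $v$ is fair and not in $L_{j+1}$, so the refuter has a positional winning strategy in $\mathcal H_{j+2}(v)$. Let $\kappa(\sigma_n)$ record its replies at position $n$. Now $\rho'$ is refuting. Its traces violate $\varphi_{j+1}$ by induction, so $\varphi_j$ fails.

Taking $j=0$ gives $\hat{\mathcal T}\not\models\varphi$. ∎

### Proof of Theorem 4

**(a)** Take a finite set $Z$ of tiles, relations $R_1,R_2\subseteq Z^2$, and distinct tiles $\mathsf s,\mathsf f$. A map $\tau:\{0,\dots,n\}^2\to Z$ is a *tiling* if consecutive tiles in the first coordinate are related by $R_1$, and those in the second by $R_2$. It is a *solution* if also $\tau(0,0)=\mathsf s$ and $\tau(n,n)=\mathsf f$.

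The two corner tiles can force markers along all four borders. The standard encoding of Turing machine computations [12] therefore reduces halting to the existence of a solution. So the instances without a solution are not recursively enumerable.

Given an instance, let $\mathcal T$ have initial states $z$ and $\bot$, with $z\to\bot\to\bot$. For each $2\times2$ tiling $V$, add paths $a_V^0\to a_V^1\to\bot$ and $b_V^0\to b_V^1\to\bot$. The pair $(a_V^i,b_V^j)$ carries the tile $V(i,j)$, the pair $(z,z)$ carries $\mathsf s$, and all other pairs are blank. There is one predicate for each tile, and $\varphi=\forall\pi_1.\forall\pi_2.\,\Box\neg p_{\mathsf f}$.

Suppose that $\tau$ is a solution, so $n\ge1$. Add to $\mathcal T$ a path $e_0\to\dots\to e_n\to\bot$ with $e_0$ initial. Let $(e_i,e_j)$ carry $\tau(i,j)$, and leave the other new pairs blank. The resulting structure violates $\varphi$.

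Both structures are total and deterministic. In such a structure, scheduled queries depend only on the abstract states of initial pairs and on the set of *windows*. The window of $(x,y)$ lists the abstract states of $(x,y)$, $(x',y)$, $(x,y')$, and $(x',y')$, where primes denote successors.

In both structures, the initial pairs show exactly $\mathsf s$ and blank. For a pair $(e_i,e_j)$, put $i_0=\min(i,n-1)$ and $j_0=\min(j,n-1)$, and let $V$ be the $2\times2$ part of $\tau$ at $(i_0,j_0)$. Then $(e_i,e_j)$ has the same window as $(a_V^{i-i_0},b_V^{j-j_0})$. All other new pairs have the same window as $(\bot,\bot)$. So the structures agree on all scheduled queries.

Conversely, let a structure agree with $\mathcal T$ and violate $\varphi$. The following facts hold in $\mathcal T$ and are expressed by scheduled queries:

- Every pair is blank or carries exactly one tile, and initial pairs are blank or carry $\mathsf s$.
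- A step of either copy from a blank pair leads to a blank pair.
- A step of copy $i$ alone between nonblank pairs respects $R_i$.

Take traces $x_0x_1\cdots$ and $y_0y_1\cdots$ such that $(x_n,y_n)$ carries $\mathsf f$. No pair $(x_i,y_j)$ with $i,j\le n$ is blank, and the tiles of these pairs form a solution.

Thus $(\mathcal T,\mathcal P,\varphi)$ belongs to the set in the theorem iff there is no solution.

**(b)** Deciding whether a HyperLTL sentence is satisfied by some nonempty set of traces is $\Sigma^1_1$-complete [15]. In particular, the unsatisfiable sentences are not recursively enumerable.

Let $\chi$ be a sentence with $k$ quantifiers over propositions $AP$. Let $\varphi$ be the prenex form of $\neg\chi$, with two next operators placed in front of its body. We use systems whose states carry letters from $2^{AP}$. The predicates are "$a$ holds in $x_i$" for $a\in AP$ and $i\le k$, and $x_1=x_i$ for $2\le i\le k$. The system $\mathcal T$ consists of $2k$ initial self-loops with letter $\emptyset$ and, for each pair of letters, $2k$ two-cycles of non-initial states carrying these letters.

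Regard unprimed and primed variables as ranging over two separate sorts. If $\to$ is a bijection, an unordered query then speaks about a disjoint union of single edges. The *kind* of an edge consists of its two letters and whether its source is initial. The truth of a query depends only on the number of edges of each kind, counted up to $2k$. Indeed, in the $2k$-pebble game [11], the duplicator answers a pebble on an already pebbled edge on the matched edge, and a pebble on an unpebbled edge on an unpebbled edge of the same kind.

Suppose that $\chi$ has a nonempty model $\mathbb T$. Replace the initial self-loops by $2k$ two-way infinite paths for each $t\in\mathbb T$. Each such path has one initial state, from which its letters read $\emptyset\,\emptyset\,t$, and all earlier letters are $\emptyset$. The counts of edge kinds up to $2k$ are unchanged, so the new structure agrees with $\mathcal T$ on all unordered queries. It violates $\varphi$.

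Conversely, let a structure agree with $\mathcal T$ and violate $\varphi$. Unordered queries express that the predicate "$a$ holds in $x_i$" depends only on $x_i$. These predicates thus define $k$ labelings of the states.

Queries also express that the predicate standing for $x_1=x_i$ depends only on $x_1$ and $x_i$. They further express that it is a bisimulation between labelings $1$ and $i$, and that it matches every initial state with an initial state in both directions. Hence all labelings produce the same set of traces. This set is nonempty, since totality and the existence of an initial state are queries too. Deleting the first two letters of each trace gives a model of $\chi$.

Thus $(\mathcal T,\mathcal P,\varphi)$ belongs to the set in the theorem iff $\chi$ is unsatisfiable. ∎
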